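\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}

\title{A Short Proof of Existence and Uniqueness for\\
Monotone Kernel-Based Heterogeneous Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wang and Xia
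on mean field games in which a continuum of types interacts through a
Hilbert-Schmidt kernel. The noise is additive, the Hamiltonian has a unique
maximizer, and the reduced coefficients are Lipschitz and satisfy a Peng-Wu
monotonicity condition. We write the optimality system of the whole population
as two equations in one Hilbert space. Adding a weighted multiple of one
equation to the other produces a strongly monotone Lipschitz map, so that a
single contraction gives well-posedness, measurability in the type, and
stability. Neither the method of continuation nor It\^o's formula nor the
theory of backward stochastic differential equations is needed. Under the
original smallness condition on the kernel, Schauder's theorem then gives an
equilibrium in a few lines. Under aggregate monotonicity, the contraction
itself gives existence and uniqueness, and the smallness condition can be
dropped.
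\end{abstract}

\section{Introduction}\label{sec1}

Mean field games, introduced in \cite{LL,HMC}, describe equilibria of large
populations in which each agent responds to an aggregate of the others. In
graphon and kernel models this aggregate depends on the type of the agent; see,
for example, \cite{CH,LS,BWZ}. The probabilistic approach then leads to a
continuum of coupled forward-backward stochastic differential equations
(FBSDEs).

Wang and Xia \cite{WX} study a nonlinear game of this kind, in which an agent
of type $\theta$ faces the mean field
$$
m_t(\theta)=\int_\Theta K(\theta,\theta')\,\E[X_t^{\theta'}]\,\lambda(\dd\theta'),
\qquad K\in L^2(\Theta\times\Theta;\R^{k\times k}).
$$
Under Lipschitz and monotonicity assumptions on the reduced coefficients, their
main result has two parts. An equilibrium exists if $C_2(1+T)\kappa_K^2<1$,
where $\kappa_K$ is the operator norm of the kernel and $C_2$ is a growth
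constant for the response to a prescribed mean field \cite[Theorem~3.6]{WX}. It
is unique if an aggregate monotonicity condition also holds
\cite[Theorem~3.7]{WX}.

Their proof invokes the continuation theorem of Peng and Wu \cite{PW} for each
type, and goes back through the continuation scheme to obtain measurability in
the type. It derives stability from It\^o's formula and estimates for backward
equations, and verifies optimality. It then obtains compactness from a modulus
of continuity and the Arzel\`a-Ascoli theorem, and proves uniqueness by a
further energy argument.

The present paper replaces the continuation, measurability, stability and
uniqueness arguments by one elementary lemma. We give the terminal time unit
mass, so that the terminal reward becomes part of the running reward. If $\cI$
denotes integration in time and $\cI^*$ its adjoint, the optimality system
becomes
$$
X=\xi+\sigma W+\cI B(X,p),\qquad p=\cI^*F(X,p).
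$$
In the unknowns $(X,a)$, where $p=\cI^*a$, the two residuals form a monotone
map which is coercive in $X$ only. Adding an exponentially weighted multiple of
the backward residual to the forward one leaves the zeros unchanged and
supplies the missing coercivity in $a$.

The ingredients have a history. The pairing of state and adjoint differences is
that of Hu, Peng and Wu \cite{HP,PW}. Solving a strongly monotone Lipschitz
equation by a contraction is due to Zarantonello \cite{Z}, and exponential
weights go back to Bielecki \cite{Bi}. Combining the equations of a saddle
point system to gain coercivity is familiar from augmented Lagrangian and
transformed primal-dual methods \cite{CW}. Backward equations are treated
through conditional expectations in \cite{LLQ}. Our verification step is
Arrow's sufficiency argument \cite{SS}; that step and the invariant ball of
mean-field paths follow \cite{WX}.

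The closest works in method are those of Meynard and Keyworth. Meynard \cite{M}
approximates solutions of monotone mean field FBSDEs by viewing them as zeros
of monotone operators on a Hilbert space. For games that are strongly monotone
in the control, his operator is strongly monotone. Keyworth \cite{K1,K2} treats
systems whose forward drift depends only on the adjoint and whose backward
driver depends only on the state. In \cite{K1} he uses the same duality between
$\cI$ and $\cI^*$, and proves existence by continuation. Well-posedness under
integrated monotonicity conditions is also known for related mean field and
graphon systems, again by continuation \cite{ARY,CS}. What we add is a direct
argument.

The contributions are the following, all under the standing
Assumptions~\ref{A1}--\ref{A3}.
\begin{itemize}
\item We solve the optimality system for all types at once, on any finite
horizon, by one contraction (Lemma~\ref{lem}).
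\item We deduce the existence theorem of \cite{WX} with the same smallness
condition (Theorem~\ref{thm:ex}). Compactness comes from a single
square-integrable kernel in time and type.
\item Under aggregate monotonicity, we obtain existence and uniqueness from the
same lemma, without the smallness condition (Theorem~\ref{thm:un}).
\end{itemize}
Besides elementary measure and Hilbert space theory, the proofs use only the
fixed-point theorems of Banach and Schauder, compactness of Hilbert-Schmidt
operators, and solvability of the Lipschitz state equation.

Section~\ref{sec2} states the model and its assumptions, and Section~\ref{sec3}
contains the proofs. Section~\ref{sec4} shows by an example why a topological
fixed-point theorem remains in the existence proof. Section~\ref{sec5}
concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notation and Functional Setting}

Let $W$ be a $k$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$,
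independent of a $\sigma$-field $\mathcal F_0$, and let
$\{\mathcal F_t\}_{t\in[0,T]}$ be the augmented filtration generated by
$\mathcal F_0$ and $W$. Types belong to a Polish probability space
$(\Theta,\mathcal B(\Theta),\lambda)$. We write $L^2_\lambda=L^2(\Theta;\R^k)$,
and $|\cdot|_2$ for the norm of $L^2(\Theta\times\Omega;\R^k)$. The kernel
$K\in L^2(\Theta\times\Theta;\R^{k\times k})$ defines an integral operator
$\cK$ on $L^2_\lambda$, of norm $\kappa_K$. The symbol $\Delta$ denotes the
difference between the values of a quantity at two choices of its arguments.

Equip $[0,T]$ with the measure
$$
\tau=\dd t+\delta_T,
$$
of total mass $1+T$. Let $\mathbb H$ be the Hilbert space of progressively
measurable $\R^k$-valued processes in $L^2(\tau\otimes\mathbb P)$, and let
$\cH=L^2(\Theta;\mathbb H)$. Equivalently, $\cH$ is the $L^2$ space of
$\lambda\otimes\tau\otimes\mathbb P$ on the product of $\mathcal B(\Theta)$ and
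the progressive $\sigma$-field, so its elements are jointly measurable. Its
inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The
deterministic elements form the closed subspace $\cE=L^2(\tau;L^2_\lambda)$, on
which
$$
\|m\|^2=\|m_T\|_{L^2_\lambda}^2+\int_0^T\|m_t\|_{L^2_\lambda}^2\,\dd t .
$$
Since $\tau$ is a finite Borel measure, $C([0,T];L^2_\lambda)$ is dense in
$\cE$.

The operator $(\cI v)_t=\int_0^t v_s\,\dd s$ is bounded on $\mathbb H$. By
Fubini's theorem and the tower property, its adjoint is
\begin{equation}\label{eq:adj}
(\cI^*a)_t=\E\Big[\int_{(t,T]}a_s\,\tau(\dd s)\,\Big|\,\mathcal F_t\Big].
\end{equation}
Both operators act on $\cH$ type by type, and remain adjoint there.

\subsection{Kernel-Based Heterogeneous Mean Field Game}

Let $U$ be a nonempty closed convex subset of a Euclidean space, and let
$\mathcal U$ be the set of progressively measurable $U$-valued processes with
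$\E\int_0^T|u_t|^2\dd t<\infty$. Given $m\in\cE$, an agent of type $\theta$
chooses $u\in\mathcal U$ to maximize
$$
J^\theta(u;m)=\E\Big[\int_0^T f(t,X_t,u_t,m_t(\theta),\theta)\,\dd t
+g(X_T,m_T(\theta),\theta)\Big],
$$
where, for a constant matrix $\sigma$,
$$
\dd X_t=b(t,X_t,u_t,m_t(\theta),\theta)\,\dd t+\sigma\,\dd W_t,
\qquad X_0=\xi^\theta .
$$
Two representatives of $m$ define the same problem for $\lambda$-a.e.\ $\theta$.

Let $\mathcal M$ be the set of flows $\mu=\{\mu_t^\theta\}$ of probability
measures on $\R^k$ that are measurable in $\theta$, have $\lambda$-integrable
second moments, and are continuous in $t$ for the distance
$(\int_\Theta\mathcal W_2^2\,\dd\lambda)^{1/2}$. Here $\mathcal W_2$ is the
Wasserstein distance, and families equal $\lambda$-a.e.\ are identified. Put
$m_t^K[\mu]=\cK\big(\theta\mapsto\int x\,\mu_t^\theta(\dd x)\big)$. The mean is
$1$-Lipschitz for $\mathcal W_2$, so $m^K[\mu]\in C([0,T];L^2_\lambda)$.

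\begin{definition}
A \emph{mean field Nash equilibrium} is a pair $(\{u^\theta\},\mu)$ with
$\mu\in\mathcal M$ such that, for $\lambda$-a.e.\ $\theta$, the control
$u^\theta$ maximizes $J^\theta(\cdot\,;m^K[\mu])$ over $\mathcal U$ and its
state has law $\mu_t^\theta$ at every time $t$. We identify two equilibria if
their flows agree in $\mathcal M$ and, for $\lambda$-a.e.\ $\theta$, their
controls agree $\dd t\otimes\dd\mathbb P$-a.e.
\end{definition}

\begin{assumption}\label{A1}
The initial condition $\xi$ belongs to
$L^2(\Theta;L^2(\Omega,\mathcal F_0;\R^k))$. The functions $b,f,g$ are jointly
measurable, and continuously differentiable in $x$. The drift $b$ is uniformly
Lipschitz in $x$, and
$$
|b|\le C(1+|x|+|u|+|m|),\qquad |f|+|g|\le C(1+|x|^2+|u|^2+|m|^2).
$$
\end{assumption}

\begin{assumption}\label{A2}
The Hamiltonian $H=b\cdot p+f$ has a unique maximizer
$\hat u(t,x,p,m,\theta)$ over $U$. This maximizer is jointly measurable and
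satisfies $|\hat u|\le C(1+|x|+|p|+|m|)$. With
$$
\widehat H=H|_{u=\hat u},\qquad B=b|_{u=\hat u},\qquad
F=(\partial_xH)|_{u=\hat u},\qquad \Gamma=\partial_xg,
$$
the function $\widehat H$ is continuously differentiable in $x$, and
$\partial_x\widehat H=F$.
\end{assumption}

\begin{assumption}\label{A3}
Uniformly in $(t,\theta)$, the functions $B,F,\Gamma$ are Lipschitz in
$(x,p,m)$ and bounded at $(x,p,m)=0$. There are $\beta,\nu>0$ such that, for
each fixed $(t,m,\theta)$,
$$
\Delta B\cdot\Delta p-\Delta F\cdot\Delta x\ge\beta|\Delta x|^2,
\qquad \Delta\Gamma\cdot\Delta x\le-\nu|\Delta x|^2 .
$$
\end{assumption}

The last assumption, aggregate monotonicity, is used only in
Theorem~\ref{thm:un}.

\begin{assumption}\label{A4}
For $X,P\in L^2(\Theta\times\Omega;\R^k)$, evaluate $B,F,\Gamma$ at
$x=X^\theta$, $p=P^\theta$ and $m=(\cK\E X)(\theta)$. There are
$c_{\mathrm M},c_{\mathrm T}>0$ such that, for every $t$ and any two such pairs
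$(X,P)$,
\begin{align*}
\int_\Theta\E[\Delta B\cdot\Delta P-\Delta F\cdot\Delta X]\,\dd\lambda
&\ge c_{\mathrm M}|\Delta X|_2^2,\\
\int_\Theta\E[\Delta\Gamma\cdot\Delta X]\,\dd\lambda
&\le-c_{\mathrm T}|\Delta X|_2^2 .
\end{align*}
\end{assumption}

\begin{remark}
Assumptions~\ref{A1}--\ref{A3} follow from Assumptions 2.1, 2.2 and 2.4--2.6 of
\cite{WX}; we have omitted the conditions that we do not use.
Assumption~\ref{A4} is their Assumption 2.7. Their Assumption 2.3 is the
smallness condition, which appears in Theorem~\ref{thm:ex}.
\end{remark}

\subsection{The Reduced System in Operator Form}

The values of $b$ and $f$ at the single time $T$ do not affect the game. From
now on we set
$$
b=B=0,\qquad f=H=\widehat H=g,\qquad F=\Gamma\qquad\text{at }t=T .
$$
Then $J^\theta=\E\int f\,\dd\tau$, and $F=\partial_x\widehat H$ still holds.
With $c_0=\min(\beta,\nu)$ and some $L>0$, Assumption~\ref{A3} gives, for all
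$t\in[0,T]$ and all $\theta$,
\begin{align}
|\Delta B|^2+|\Delta F|^2&\le L^2\big(|\Delta x|^2+|\Delta p|^2+|\Delta m|^2\big),
\label{eq:lip}\\
\Delta B\cdot\Delta p-\Delta F\cdot\Delta x&\ge c_0|\Delta x|^2
\qquad\text{if }\Delta m=0 .\label{eq:mon}
\end{align}
For $m\in\cE$, define $\bB^m:\cH\times\cH\to\cH$ by
$\bB^m(X,p)_t^\theta=B(t,X_t^\theta,p_t^\theta,m_t(\theta),\theta)$, and define
$\bF^m$ in the same way. With $\zeta=\xi+\sigma W\in\cH$, the \emph{frozen
system} is
\begin{equation}\label{eq:frozen}
X=\zeta+\cI\bB^m(X,p),\qquad p=\cI^*\bF^m(X,p).
\end{equation}

\section{Existence and Uniqueness of Mean Field Nash Equilibria}\label{sec3}

Assumptions~\ref{A1}--\ref{A3} are in force throughout this section. We first
solve \eqref{eq:frozen} and show that it gives the optimal response. This
identifies equilibria with the fixed points of a map on $\cE$, from which both
theorems follow.

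\subsection{Well-posedness and Stability of the Reduced System}

\begin{lemma}\label{lem}
Let $\bB,\bF:\cH\times\cH\to\cH$ and $\ell,c>0$ satisfy, for any two arguments
$(X,p)$,
\begin{align}
|\Delta\bB_t|_2^2+|\Delta\bF_t|_2^2
&\le\ell^2\big(|\Delta X_t|_2^2+|\Delta p_t|_2^2\big)
\quad\text{for $\tau$-a.e.\ }t,\label{eq:H1}\\
\langle\Delta\bB,\Delta p\rangle-\langle\Delta\bF,\Delta X\rangle
&\ge c\|\Delta X\|^2 .\label{eq:H2}
\end{align}
Then the system
\begin{equation}\label{eq:sys}
X=\zeta+\cI\bB(X,p),\qquad p=\cI^*\bF(X,p)
\end{equation}
has exactly one solution $(X,p)\in\cH\times\cH$. Moreover, if
$X'=\zeta+\cI v'$ and $p'=\cI^*a'$ with $v',a'\in\cH$, then
\begin{equation}\label{eq:stab}
\|X'-X\|+\|p'-p\|\le C\big(\|v'-\bB(X',p')\|+\|a'-\bF(X',p')\|\big),
\end{equation}
where $C$ depends only on $T$, $\ell$ and $c$.
\end{lemma}

\begin{proof}
Put $\gamma=2\ell^2(1+T)$, $w_t=e^{\gamma(t-T)}\le1$ and
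$\|a\|_w^2=\langle wa,a\rangle$. By \eqref{eq:adj}, the Jensen and
Cauchy-Schwarz inequalities, and the bound $\int_0^sw_t\,\dd t\le w_s/\gamma$,
\begin{equation}\label{eq:weight}
\|\cI^*a\|_w^2\le(1+T)\int_0^Tw_t\int_{(t,T]}|a_s|_2^2\,\tau(\dd s)\,\dd t
\le\frac{1}{2\ell^2}\|a\|_w^2 .
\end{equation}
For $z=(X,a)\in\cH\times\cH$, write $p=\cI^*a$ and define
$$
R(z)=a-\bF(X,p),\qquad S(z)=\zeta+\cI\bB(X,p)-X,\qquad
G=\Big(R,\;S+\frac{c}{\ell^2}\,wR\Big).
$$
The map $G$ is Lipschitz, with some constant $\Lambda$. It vanishes exactly
when $R=S=0$, so its zeros correspond bijectively to the solutions of
\eqref{eq:sys}.

In the following sum the two terms $\langle\Delta a,\Delta X\rangle$ cancel,
and \eqref{eq:H2} gives
$$
\langle\Delta R,\Delta X\rangle+\langle\Delta S,\Delta a\rangle
=\langle\Delta\bB,\Delta p\rangle-\langle\Delta\bF,\Delta X\rangle
\ge c\|\Delta X\|^2 .
$$
By \eqref{eq:H1} and \eqref{eq:weight},
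$\|\Delta\bF\|_w^2\le\ell^2\|\Delta X\|^2+\frac12\|\Delta a\|_w^2$. Hence
$$
\langle w\Delta R,\Delta a\rangle
\ge\frac12\|\Delta a\|_w^2-\frac12\|\Delta\bF\|_w^2
\ge\frac14\|\Delta a\|_w^2-\frac{\ell^2}{2}\|\Delta X\|^2 .
$$
Adding $c/\ell^2$ times this inequality to the preceding display, we find
\begin{equation}\label{eq:strong}
\langle\Delta G,\Delta z\rangle
\ge\frac c2\|\Delta X\|^2+\frac{c}{4\ell^2}\|\Delta a\|_w^2
\ge\alpha\|\Delta z\|^2,
\qquad \alpha=\min\Big(\frac c2,\frac{c\,e^{-\gamma T}}{4\ell^2}\Big).
\end{equation}
For $\delta=\alpha/\Lambda^2$, expanding the square gives
$\|\Delta z-\delta\Delta G\|^2\le(1-\alpha^2/\Lambda^2)\|\Delta z\|^2$. Thus
$z\mapsto z-\delta G(z)$ is a contraction, and $G$ has exactly one zero $z$.

For $z'=(X',a')$, inequality \eqref{eq:strong} gives
$\alpha\|z'-z\|\le\|G(z')\|$. Since $R(z')=a'-\bF(X',p')$ and
$S(z')=\cI(\bB(X',p')-v')$, and since $\cI$ and $\cI^*$ are bounded, this
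proves \eqref{eq:stab}.
\end{proof}

By \eqref{eq:lip} and \eqref{eq:mon}, the lemma applies to \eqref{eq:frozen}
with $\ell=L$ and $c=c_0$. Denote the solution by $(X^m,p^m)$ and its drift by
$v^m=\bB^m(X^m,p^m)$. We always use the continuous version
$X^m=\zeta+\cI v^m$. If we take $v'=v^{m'}$ and $a'=\bF^{m'}(X^{m'},p^{m'})$ in
\eqref{eq:stab}, each norm on the right is at most $L\|m-m'\|$. Together with
\eqref{eq:lip}, this shows that
\begin{equation}\label{eq:response}
m\longmapsto(X^m,p^m,v^m)\quad\text{is Lipschitz from $\cE$ to $\cH^3$.}
\end{equation}
In particular $\|v^m\|\le C(1+\|m\|)$. Since
$\sup_t|(\cI v)_t|^2\le T\int_0^T|v_t|^2\dd t$, there are constants
$C_1,C_2>0$ such that
\begin{equation}\label{eq:apriori}
\int_\Theta\E\sup_{t\in[0,T]}|X_t^{m,\theta}|^2\,\lambda(\dd\theta)
\le C_1+C_2\|m\|^2\qquad\text{for all }m\in C([0,T];L^2_\lambda).
\end{equation}

\begin{remark}\label{rem:const}
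In \cite{WX} the frozen system is the FBSDE
\begin{equation}\label{eq:fbsde}
\dd X_t=B\,\dd t+\sigma\,\dd W_t,\quad \dd p_t=-F\,\dd t+q_t\,\dd W_t,\quad
X_0=\xi^\theta,\quad p_T=\Gamma .
\end{equation}
Conditioning on $\mathcal F_t$ and using \eqref{eq:adj} shows that a
square-integrable solution satisfies \eqref{eq:frozen} once $p_T$ is reset to
$0$; this value does not enter $\bB^m$ or $\bF^m$. Its forward component is
therefore $X^m$. The estimate that defines $C_1,C_2$ in \cite{WX} is
\eqref{eq:apriori} with further nonnegative terms, the squared norms of $p$ and
$q$, on the left. Hence every pair of constants valid there is valid in
\eqref{eq:apriori}.
\end{remark}

\subsection{Optimal Responses and the Consistency Map}

For $m\in\cE$, define
$$
u_t^{m,\theta}=\hat u(t,X_t^{m,\theta},p_t^{m,\theta},m_t(\theta),\theta),
\qquad \mu_t^{m,\theta}=\mathcal L(X_t^{m,\theta}),
\qquad \cT(m)_t=\cK\,\E X_t^m ,
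$$
where $\mathcal L$ denotes the law.

\begin{proposition}\label{prop}
For every $m\in\cE$ and $\lambda$-a.e.\ $\theta$, the control $u^{m,\theta}$ is
the unique maximizer of $J^\theta(\cdot\,;m)$, and its state is $X^{m,\theta}$.
The map $m\mapsto(u^m,\mu^m)$ is a bijection from the fixed points of
$\cT:\cE\to\cE$ onto the mean field Nash equilibria.
\end{proposition}

\begin{proof}
For $\lambda$-a.e.\ $\theta$ we have $\xi^\theta\in L^2$ and
$m(\theta)\in L^2(\tau)$, and \eqref{eq:frozen} holds in $\mathbb H$. Fix such
a type, drop the superscripts, and suppress the arguments
$t,p_t,m_t(\theta),\theta$. By Assumption~\ref{A2}, $u\in\mathcal U$, and $X$
is its state because $v=b(X,u)$.

Let $\tilde u\in\mathcal U$ have state $\tilde X=\zeta+\cI\tilde v$, where
$\tilde v=b(\tilde X,\tilde u)$. The growth conditions ensure that
$\tilde X,\tilde v\in\mathbb H$ and that all terms below are integrable. Since
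$p=\cI^*F(X)$,
$$
\E\int p\cdot(\tilde v-v)\,\dd\tau=\E\int F(X)\cdot(\tilde X-X)\,\dd\tau .
$$
Substituting $f=H-b\cdot p$ in $J=\E\int f\,\dd\tau$ therefore gives
\begin{align*}
J(u)-J(\tilde u)
={}&\E\int\big[\widehat H(X)+F(X)\cdot(\tilde X-X)-\widehat H(\tilde X)\big]\dd\tau\\
&+\E\int\big[\widehat H(\tilde X)-H(\tilde X,\tilde u)\big]\dd\tau .
\end{align*}
As $F=\partial_x\widehat H$, inequality \eqref{eq:mon} with $\Delta p=0$ says
that $\widehat H$ is $c_0$-strongly concave in $x$. The first bracket is thus
at least $\frac{c_0}{2}|\tilde X-X|^2$. The second is nonnegative, so $u$ is
optimal. If $\tilde u$ is also optimal, both brackets vanish a.e. Then
$\tilde X=X$, and uniqueness of the maximizer of $H$ gives $\tilde u=u$,
$\dd t\otimes\dd\mathbb P$-a.e.

The flow $\mu^m$ belongs to $\mathcal M$. Indeed, $X^m=\zeta+\cI v^m$ is
jointly measurable and continuous in $t$ for $|\cdot|_2$, and
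$\int_\Theta\mathcal W_2(\mu_t^{m,\theta},\mu_s^{m,\theta})^2\,\dd\lambda
\le|X_t^m-X_s^m|_2^2$. Also $m^K[\mu^m]=\cT(m)$. A fixed point $m$ therefore
gives an equilibrium, from which it is recovered as $m^K[\mu^m]$. Conversely,
let $(u,\mu)$ be an equilibrium and put $m=m^K[\mu]$. The first assertion
forces $u^\theta=u^{m,\theta}$ for $\lambda$-a.e.\ $\theta$. Hence $\mu=\mu^m$
and $m=\cT(m)$.
\end{proof}

\subsection{Existence of a Mean Field Nash Equilibrium}

We use Schauder's theorem in the following form \cite[Corollary~11.2]{GT}: a
continuous map of a nonempty closed convex subset of a Banach space into
itself, with relatively compact image, has a fixed point.

\begin{theorem}\label{thm:ex}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $C_1,C_2>0$ be any constants
satisfying \eqref{eq:apriori}. If
$$
C_2(1+T)\kappa_K^2<1,
$$
then the game has a mean field Nash equilibrium.
\end{theorem}

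\begin{proof}
We have $\cT(m)=\cK\E\xi+V(\E v^m)$, where
$$
(Vh)_t(\theta)=\int_\Theta\int_{[0,T]}\mathbf 1_{\{s<t\}}
K(\theta,\theta')\,h_s(\theta')\,\tau(\dd s)\,\lambda(\dd\theta').
$$
The kernel of $V$ is square-integrable, so $V$ is a Hilbert-Schmidt, hence
compact, operator on $\cE$. By \eqref{eq:response}, $\cT$ is continuous and
maps bounded sets to relatively compact sets. By \eqref{eq:apriori},
$$
\|\cT(m)\|^2\le(1+T)\kappa_K^2\big(C_1+C_2\|m\|^2\big)
$$
for continuous paths $m$, and then for all $m\in\cE$ by density. The
coefficient of $\|m\|^2$ is less than one, so $\cT$ maps a large closed ball
about the origin into itself. Schauder's theorem gives a fixed point, and
Proposition~\ref{prop} gives an equilibrium.
\end{proof}

By Remark~\ref{rem:const}, this contains \cite[Theorem~3.6]{WX} with no loss in
the constant.

\subsection{Uniqueness of the Nash Equilibrium}

\begin{theorem}\label{thm:un}
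Under Assumptions~\ref{A1}--\ref{A4}, the game has exactly one mean field Nash
equilibrium.
\end{theorem}

\begin{proof}
Set $\bB(X,p)=\bB^{\cK\E X}(X,p)$ and $\bF(X,p)=\bF^{\cK\E X}(X,p)$. Since
$\|\cK\E\Delta X_t\|_{L^2_\lambda}\le\kappa_K|\Delta X_t|_2$, inequality
\eqref{eq:lip} gives \eqref{eq:H1} with $\ell^2=L^2(1+\kappa_K^2)$. The first
inequality of Assumption~\ref{A4} on $[0,T)$ and the second at $T$ give
\eqref{eq:H2} with $c=\min(c_{\mathrm M},c_{\mathrm T})$. By Lemma~\ref{lem},
system \eqref{eq:sys} has exactly one solution $(X,p)$.

This pair solves \eqref{eq:frozen} for $m=\cK\E X$, so $X=X^m$ and $m=\cT(m)$.
If $m'$ is any fixed point of $\cT$, then $(X^{m'},p^{m'})$ solves
\eqref{eq:sys}, so $X^{m'}=X$ and $m'=m$. Proposition~\ref{prop} completes the
proof.
\end{proof}

This contains \cite[Theorem~3.7]{WX}, where the smallness condition is assumed
as well.

\section{An Explicit Game with Several Equilibria}\label{sec4}

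One may ask whether Schauder's theorem could also be replaced by a contraction.
The following example shows that it cannot when, as in Theorem~\ref{thm:ex},
$C_2$ may be any valid growth constant.

Let $\varphi:\R^k\to\R^k$ be bounded and Lipschitz. Take a single type,
$K=\sigma=I_k$, $\xi=0$, $U=\R^k$, and the coefficients
$$
b=u,\qquad f=-\tfrac12\big(|x|^2+|u|^2\big),\qquad
g=-\tfrac12|x|^2+\frac{e^T}{\sinh T}\,x\cdot\varphi(m).
$$
Then $\hat u=B=p$ and $F=-x$ for $t<T$, and Assumptions~\ref{A1}--\ref{A3} hold
with $\beta=\nu=1$. Substitution shows that \eqref{eq:fbsde} is solved by
$$
X_t=\frac{\sinh t}{\sinh T}\,\varphi(m_T)+\int_0^te^{s-t}\,\dd W_s,\qquad
p_t=\frac{e^t}{\sinh T}\,\varphi(m_T)-X_t,\qquad q_t=-I_k .
$$
Since $\varphi$ is bounded, \eqref{eq:apriori} holds with a suitable $C_1$ and
every $C_2>0$, even with the norms of $p$ and $q$ added on the left. The
smallness condition is therefore satisfied.

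Here $\cT(m)_t=\varphi(m_T)\sinh t/\sinh T$. By Proposition~\ref{prop}, the
equilibria correspond bijectively, through $y=m_T$, to the solutions of
$y=\varphi(y)$. For $k=1$ and $\varphi(y)=2\tanh y$ there are three, so $\cT$
is not a contraction in any metric. More generally, $\varphi$ may be the
projection onto a closed ball followed by any Lipschitz self-map of that ball.
Thus Theorem~\ref{thm:ex} contains Brouwer's fixed-point theorem for Lipschitz
maps.

\section{Conclusion}\label{sec5}

For the monotone game of \cite{WX}, the analysis of the optimality system
reduces to the single inequality \eqref{eq:strong}. With the mean field
prescribed, it gives a Lipschitz response, and Schauder's theorem gives an
equilibrium under the original smallness condition. With the mean field
generated by the state, it gives existence and uniqueness under aggregate
monotonicity.

The argument uses that the noise is additive, so that the martingale integrand
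does not enter the coefficients. State-dependent or controlled diffusion
coefficients, which are also outside the setting of \cite{WX}, are not treated
here.

\end{document}
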